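\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textbf{Optimal Function Identification of\\ Quadratic and ReLU Neural Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model that is accurate at every input is robust to every covariate shift. Xu, Bastani, and Bastani call this property function identification, and they prove it for quadratic networks and for ReLU networks with separated unit neurons. We determine how much data it requires. For quadratic networks, we find the minimax sample complexity up to absolute constants. We also find the worst-case rate of empirical risk minimization, which turns out to lose a factor of the dimension when the network is over-parameterized. For bias-free ReLU networks, we remove the separation, normalization, and sign conditions. With $k$ neurons, dimension $d$, total weight $W$, and noise level $\sigma$, the number of samples needed for a small uniform error $\epsilon$ is of order $\sigma^2Wk^2d^2\epsilon^{-3}\log(W/\epsilon)$, and empirical risk minimization attains it. The main tool is a sharp, dimension-free inequality between the uniform and mean-squared errors, which we prove by expanding a ReLU network into quadratic networks on tensor powers.
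\end{abstract}

\section{Introduction}

Neural networks are often evaluated on inputs unlike those they were trained on. A bound on the average error under the training distribution says little about such inputs, since the error may be concentrated on a set that the training data never visits. The problem is most acute when the input is chosen by optimizing the fitted model, as in bandits.

Linear regression avoids this problem. If $\E_{p(x)}[xx^\top]\succeq\alpha I$, then every linear function satisfies
\begin{align}
\label{eqn:linear}
\sup_{\|x\|_2\le1}f(x)^2\le\alpha^{-1}\E_{p(x)}[f(x)^2],
\end{align}
so a small average error implies a small error everywhere. Xu, Bastani, and Bastani~\cite{xbb} obtain uniform guarantees for neural networks, whose parameters are not identifiable, and call them \emph{function identification}. Their main theorem concerns quadratic neural networks (QNNs) in dimension $d$, under an analogous condition with constant $\alpha$. For constant weight and noise bounds, it shows that empirical risk minimization (ERM) has uniform error $\epsilon$ after $\tilde O(d^2/(\alpha^2\epsilon^4))$ samples. For sums of $k$ separated unit-norm ReLUs, their bound is $\tilde O(k^{21}d^{13}/\epsilon^8)$.

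We ask what the right sample complexity is, and whether ERM attains it. For over-parameterized QNNs with noise level $\sigma$ and failure probability $\delta$, we prove that it is of order
\begin{align}
\label{eqn:qnnrate}
\frac1\alpha\left(\log\frac d\delta+\frac{\sigma^2(d+\log(1/\delta))}{\epsilon^2}\right),
\end{align}
and that a polynomial-time estimator attains it. ERM does not: with $k$ neurons, its worst-case rate has $d\min\{k,d\}$ in place of $d$ in the second term, even if the true network has a single neuron. For ReLU networks with arbitrary directions and signed weights of total magnitude $W$, we prove that the sample complexity for fixed $\delta$ and small $\epsilon$ is of order
\begin{align}
\label{eqn:relurate}
\frac{\sigma^2Wk^2d^2}{\epsilon^3}\log\frac W\epsilon,
\end{align}
and here ERM is optimal. On the ReLU class of~\cite{xbb}, our bound is $\tilde O(k^3d^2/\epsilon^3)$. It rests on an analog of (\ref{eqn:linear}) for ReLU networks (Lemma~\ref{lem:key}), which also yields a regret bound for ReLU bandits.

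\medskip\noindent\textbf{Related work.}
Erba et al.~\cite{erba} derive sharp high-dimensional asymptotics for the on-distribution error of ERM for QNNs. We study the uniform error, under any training distribution allowed in~\cite{xbb}. Our optimal QNN estimator is a form of the projected least squares estimator of Gu\c{t}\u{a} et al.~\cite{guta}, who prove operator norm bounds for specific designs in quantum tomography. Constrained least squares is known to have suboptimal prediction error in some other problems~\cite{chatterjee,vz}.

For ReLU networks, uniform recovery requires exponentially many samples if the neurons have biases~\cite{dym} or the width is unbounded~\cite{dongma}. At finite width, it follows from parameter recovery when the neurons are well conditioned or separated~\cite{zhong,zhou,xbb}. The follow-up~\cite{xbgb} to~\cite{xbb} keeps the separation and unit-norm assumptions, and recovers the neurons up to sign at rate $n^{-1/8}$. Recent polynomial-time algorithms learn networks with positive weights in mean-squared error~\cite{ddwz,zheng}; the algorithm of~\cite{zheng} needs no separation and also recovers directions. To our knowledge, no polynomial bound for uniform recovery of general signed networks from noisy random samples was known. Appendix~\ref{sec:related} credits the techniques we use and explains which results are new.

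\section{Problem Formulation}

We observe $n$ pairs $(x_i,y_i)$ with $y_i=f^*(x_i)+\xi_i$, where $f^*$ lies in a known class and the $x_i$ are i.i.d.\ from a distribution $p$ on the unit ball of $\R^d$. The $\xi_i$ are i.i.d., independent of the inputs, and satisfy $\E[e^{\lambda\xi_i}]\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\R$. This includes centered noise bounded by $\sigma$. We write
\[
\hat L(f)=\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2
\qquad\text{and}\qquad
\|f\|_\infty=\sup_{\|x\|_2\le1}|f(x)|.
\]
\begin{definition}
An estimator $\hat f$ \emph{$(\epsilon,\delta)$-identifies} the class if $\PP[\|\hat f-f^*\|_\infty\le\epsilon]\ge1-\delta$ for every $f^*$ in the class.
\end{definition}
On this event, $\E_{q(x)}[(\hat f(x)-f^*(x))^2]\le\epsilon^2$ for all test distributions $q$ on the unit ball at once. Throughout, $d\ge2$ and $0<\delta\le1/8$. The letters $C,c$ denote positive absolute constants that may change between uses, and $(z)_+=\max\{z,0\}$.

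\section{Function Identification of QNNs}
\label{sec:qnn}

\subsection{Quadratic Neural Networks}

A QNN with parameters $\theta\in\R^{d\times k}$ computes $f_\theta(x)=\sum_{j=1}^k\langle\theta_j,x\rangle^2$. Let $\theta^*$ be the true parameters and $\phi^*=\theta^*\theta^{*\top}$, so that $\|f_\theta-f_{\theta^*}\|_\infty=\|\theta\theta^\top-\phi^*\|_\op$. We use the two assumptions of~\cite{xbb}, with inputs rescaled to the unit ball.
\begin{assumption}
\label{as:bounded}
The parameters lie in $\Theta=\{\theta\in\R^{d\times k}:\|\theta\|_F^2\le B\}$.
\end{assumption}
\begin{assumption}
\label{as:design}
For some $\alpha>0$, all symmetric $\Delta$ satisfy $Q(\Delta):=\E_{p(x)}[(x^\top\Delta x)^2]\ge\alpha\|\Delta\|_F^2$.
\end{assumption}
The quadratic form $Q$ has trace $\E\|x\|_2^4\le1$, so necessarily $\alpha\le2/(d(d+1))$.

We compare two estimators. The first is the ERM $\hat\theta\in\arg\min_{\theta\in\Theta}\hat L(f_\theta)$ analyzed in~\cite{xbb}. The second starts from a least squares fit $\tilde\phi$ of the model $x^\top\phi x$ over \emph{all} symmetric matrices $\phi$. It returns any $\tilde\theta\in\Theta$ with
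\[
\tilde\theta\tilde\theta^\top=(\tilde\phi-tI)_+,
\]
where $(\cdot)_+$ acts on eigenvalues and $t\ge0$ is the smallest value for which the right side has rank at most $k$ and trace at most $B$. This takes one linear regression and one eigendecomposition, and uses no knowledge of $p$, $\alpha$, or $\sigma$.

\subsection{Robust Generalization}

We need two lemmas. The first transfers Assumption~\ref{as:design} to $\hat Q(\Delta)=n^{-1}\sum_i(x_i^\top\Delta x_i)^2$.
\begin{lemma}
\label{lem:design}
Under Assumption~\ref{as:design}, if $n\ge8\alpha^{-1}\log(2d^2/\delta)$, then with probability at least $1-\delta/2$, all symmetric $\Delta$ satisfy $\hat Q(\Delta)\ge\alpha\|\Delta\|_F^2/2$.
\end{lemma}
The proof is in Appendix~\ref{sec:designproof}. The second limits how well a quadratically parameterized model can fit the noise vector $\xi=(\xi_1,\dots,\xi_n)$.
\begin{lemma}
\label{lem:noise}
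Let $v:\R^s\to\R^n$ have coordinates that are polynomials of degree at most two. With probability at least $1-\delta/2$,
\[
\langle\xi,v(\theta)\rangle\le C\sigma\sqrt{s+\log(1/\delta)}\,\|v(\theta)\|_2\qquad(\forall\theta\in\R^s).
\]
\end{lemma}
The proof is in Appendix~\ref{sec:noiseproof}. We can now strengthen Theorem~5 of~\cite{xbb}, whose bound on the squared error is $\tilde O(d/(\alpha\sqrt n))$.
\begin{theorem}
\label{thm:qnn}
Under Assumptions~\ref{as:bounded} \& \ref{as:design}, if $n\ge8\alpha^{-1}\log(2d^2/\delta)$, then each of the following holds with probability at least $1-\delta$:
\begin{align}
\|f_{\tilde\theta}-f_{\theta^*}\|_\infty^2&\le\frac{C\sigma^2(d+\log(1/\delta))}{\alpha n},\label{eqn:pls}\\
\|f_{\hat\theta}-f_{\theta^*}\|_\infty^2&\le\frac{C\sigma^2(d\min\{k,d\}+\log(1/\delta))}{\alpha n}.\label{eqn:erm}
\end{align}
\end{theorem}
\begin{proof}
Condition on inputs satisfying the conclusion of Lemma~\ref{lem:design}. Let $\hat\Sigma\succeq\alpha I/2$ be the operator on symmetric matrices associated with $\hat Q$. The normal equations give $\tilde\phi-\phi^*=\hat\Sigma^{-1}(n^{-1}\sum_i\xi_ix_ix_i^\top)$. Thus, for a unit vector $u$, we have $u^\top(\tilde\phi-\phi^*)u=\sum_ib_i\xi_i$ with
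\[
\sum_ib_i^2=\frac1n\langle uu^\top,\hat\Sigma^{-1}(uu^\top)\rangle\le\frac2{\alpha n}.
\]
The sphere has a $1/4$-net of size at most $9^d$, and the operator norm of a symmetric matrix $A$ is at most twice the maximum of $|u^\top Au|$ over this net. By a union bound, with probability at least $1-\delta/2$,
\[
\zeta:=\|\tilde\phi-\phi^*\|_\op\le C\sigma\sqrt{\frac{d+\log(1/\delta)}{\alpha n}}.
\]
By Weyl's inequality, the ordered eigenvalues satisfy $(\lambda_i(\tilde\phi)-\zeta)_+\le\lambda_i(\phi^*)$ and $\lambda_i(\tilde\phi)\ge-\zeta$. The first fact gives $t\le\zeta$. With the second, it shows that thresholding moves each eigenvalue by at most $\zeta$. Hence $\|\tilde\theta\tilde\theta^\top-\phi^*\|_\op\le2\zeta$, which proves (\ref{eqn:pls}).

Next, let $r=\min\{k,d\}$, and define $v(\theta)_i=x_i^\top(\theta\theta^\top-\phi^*)x_i$ for $\theta\in\R^{d\times r}$. Since $\hat\theta\hat\theta^\top$ has rank at most $r$, the vector $\hat v=(f_{\hat\theta}(x_i)-f_{\theta^*}(x_i))_i$ lies in the range of $v$. The inequality $\hat L(f_{\hat\theta})\le\hat L(f_{\theta^*})$ reads $\|\hat v\|_2^2\le2\langle\xi,\hat v\rangle$, so Lemma~\ref{lem:noise} gives $\|\hat v\|_2^2\le C\sigma^2(dr+\log(1/\delta))$ with probability at least $1-\delta/2$. Finally, $\|\hat\theta\hat\theta^\top-\phi^*\|_F^2\le2\|\hat v\|_2^2/(\alpha n)$, which proves (\ref{eqn:erm}).
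\end{proof}

\subsection{Lower Bounds}

By (\ref{eqn:pls}), a constant multiple of (\ref{eqn:qnnrate}) samples suffices. Every term in that expression is needed.
\begin{theorem}
\label{thm:qnnlower}
Let $k\ge d$, $0<\alpha\le d^{-2}$, $0<\epsilon\le B/(3d)$, and $\xi_i\sim N(0,\sigma^2)$ with $\sigma>0$. There is a distribution $p$ satisfying Assumption~\ref{as:design} under which any estimator that $(\epsilon,\delta)$-identifies $\{f_\theta:\theta\in\Theta\}$ requires
\[
n\ge\frac c\alpha\left(\log\frac d\delta+\frac{\sigma^2(d+\log(1/\delta))}{\epsilon^2}\right).
\]
\end{theorem}
The proof is in Appendix~\ref{sec:qnnlowerproof}. The extra factor $\min\{k,d\}$ in (\ref{eqn:erm}) is also needed, so no analysis of ERM can reach the optimal rate.
\begin{theorem}
\label{thm:ermlower}
There are absolute constants $k_0$ and $c_0>0$ such that the following holds. Let $\min\{k,d\}\ge k_0$, and let the noise have variance $\sigma^2>0$. There are a one-neuron network $f_{\theta^*}$ with $\theta^*\in\Theta$ and a distribution $p$ satisfying Assumption~\ref{as:design} with $\alpha=c_0/d^2$ such that, for all sufficiently large $n$, with probability at least $3/4$, every ERM satisfies
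\[
\|f_{\hat\theta}-f_{\theta^*}\|_\infty^2\ge\frac{c\sigma^2d\min\{k,d\}}{\alpha n}.
\]
\end{theorem}
The proof is in Appendix~\ref{sec:ermlowerproof}. Intuitively, the spare neurons fit noise, and since their outputs are nonnegative, they all push the prediction upward. ERM compensates by shrinking the true neuron, which concentrates their errors in one direction.

\section{Function Identification of ReLU Networks}
\label{sec:relu}

\subsection{Main Result}

As in~\cite{xbb}, we now let $p$ be uniform on the sphere $S^{d-1}$. We consider the class
\[
\F_{k,W}=\Big\{x\mapsto\sum_{j=1}^ka_j(w_j^\top x)_+\;:\;\|w_j\|_2=1,\ \sum_{j=1}^k|a_j|\le W\Big\}.
\]
By homogeneity, every bias-free network with one hidden layer of width at most $k$ has this form for some $W$. The class in~\cite{xbb} is the subset of $\F_{k,k}$ where all $a_j=1$ and the vectors $\pm w_j$ are separated. In $\F_{k,W}$, neurons may nearly cancel, so they cannot be recovered individually. Instead, we bound the function directly.
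\begin{lemma}
\label{lem:key}
Every $f\in\F_{m,W}$ satisfies
\[
\|f\|_\infty\le81\,(mW\eta^2)^{1/3},
\qquad\text{where}\qquad
\eta^2=\E_{g\sim N(0,I)}[f(g)^2]=d\cdot\E_{p(x)}[f(x)^2].
\]
\end{lemma}
We prove this lemma in Section~\ref{sec:keyproof}. It is sharp up to the constant for all $m,d\ge3$ (Appendix~\ref{sec:relulowerproof}). Applying it to $f-f^*$ leads to the following guarantee, which covers ERM over any subclass containing $f^*$.
\begin{theorem}
\label{thm:relu}
Let $f^*\in\F_{k,W}$, $0<\epsilon\le W$, and
\[
n\ge\frac{CkdW(\sigma^2+\epsilon^2)}{\epsilon^3}\left(kd\log\frac{2kd(W+\sigma)}{\epsilon}+\log\frac1\delta\right).
\]
With probability at least $1-\delta$, every $f\in\F_{k,W}$ with $\hat L(f)\le\hat L(f^*)$ satisfies $\|f-f^*\|_\infty\le\epsilon$.
\end{theorem}
The proof is in Appendix~\ref{sec:reluproof}. The next theorem gives a matching lower bound.
\begin{theorem}
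\label{thm:relulower}
Let $k,d\ge3$, $\xi_i\sim N(0,\sigma^2)$, and $0<\epsilon\le\min\{\sigma/3,\,cW(kd)^{-16}\}$. Any estimator that $(\epsilon,\delta)$-identifies $\F_{k,W}$ requires
\[
n\ge\frac{c\sigma^2Wk^2d^2}{\epsilon^3}\log\frac W\epsilon.
\]
\end{theorem}
The proof is in Appendix~\ref{sec:relulowerproof}. For fixed $\delta$ and all sufficiently small $\epsilon$, the two theorems agree up to an absolute constant, which gives (\ref{eqn:relurate}). The lower bound concerns the whole class, and does not rule out faster rates under separation.

\subsection{Proof of Lemma~\ref{lem:key}}
\label{sec:keyproof}

Write $f(x)=\sum_{j=1}^ma_j(w_j^\top x)_+$, and define
\[
v=\sum_{j=1}^ma_jw_j
\qquad\text{and}\qquad
M_\ell=\sum_{j=1}^ma_j\,w_j^{\otimes\ell}(w_j^{\otimes\ell})^\top\quad(\ell\ge1).
\]
Thus $M_\ell$ is the matrix of a signed QNN with neurons $w_j^{\otimes\ell}$. It has $d^\ell$ rows but rank at most $m$. Our strategy is to bound these matrices by $\eta$, and then to recover $f(x)$ by pairing them with matrices of small operator norm.

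\medskip\noindent\textbf{Step 1: The loss controls each QNN.}
For unit vectors with $w^\top w'=t$, the arc-cosine kernel formula~\cite{chosaul} is
\[
\E[(w^\top g)_+(w'^\top g)_+]=\frac t4+\frac{K(t)}{2\pi},
\qquad\text{where}\qquad K(t)=\sqrt{1-t^2}+t\arcsin t.
\]
Integrating the series for $K''(t)=(1-t^2)^{-1/2}$ twice gives $K(t)=1+\sum_{\ell\ge1}\gamma_\ell t^{2\ell}$ on $[-1,1]$, with
\[
\gamma_\ell=\frac{\binom{2\ell-2}{\ell-1}4^{1-\ell}}{2\ell(2\ell-1)}\ge\frac{\ell^{-5/2}}8,
\]
since the numerator is at least $1/(2\sqrt\ell)$. Because $\|M_\ell\|_F^2=\sum_{j,j'}a_ja_{j'}(w_j^\top w_{j'})^{2\ell}$, we obtain
\[
\eta^2\ge\frac{\|v\|_2^2}4+\frac1{16\pi}\sum_{\ell\ge1}\ell^{-5/2}\|M_\ell\|_F^2.
\]
For each $i\ge0$, let $\ell_i$ minimize $\|M_\ell\|_F$ over the $2^i$ integers in $[2^i,2^{i+1})$; in particular, $\ell_0=1$. Since $16\pi\cdot2^{5/2}<17^2$,
\begin{align}
\label{eqn:moments}
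\|v\|_2\le2\eta
\qquad\text{and}\qquad
\|M_{\ell_i}\|_F\le17\cdot2^{3i/4}\eta.
\end{align}

\noindent\textbf{Step 2: Each QNN controls binomial averages.}
By homogeneity, it suffices to bound $|f(x)|$ for a fixed unit vector $x$. Let $s_j=(w_j^\top x)^2$. Write $\E_s$ for expectation over i.i.d.\ Bernoulli$(s)$ variables $z_1,z_2,\dots$, and let $S_\ell=z_1+\dots+z_\ell$. We claim that every $\psi:\{0,\dots,\ell\}\to\R$ satisfies
\begin{align}
\label{eqn:binomial}
\Big|\sum_{j=1}^ma_j\E_{s_j}[\psi(S_\ell)]\Big|\le\sqrt m\,\|M_\ell\|_F\max|\psi|.
\end{align}
To see this, let $P_1=xx^\top$ and $P_0=I-xx^\top$. The matrices $P_z=P_{z_1}\otimes\dots\otimes P_{z_\ell}$, for $z\in\{0,1\}^\ell$, project onto mutually orthogonal subspaces. Hence $A=\sum_z\psi(|z|)P_z$ has $\|A\|_\op\le\max|\psi|$, where $|z|=\sum_iz_i$. Moreover,
\[
(w_j^{\otimes\ell})^\top P_z\,w_j^{\otimes\ell}=s_j^{|z|}(1-s_j)^{\ell-|z|},
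\]
so the left side of (\ref{eqn:binomial}) equals $|\tr(AM_\ell)|$. This is at most $\|A\|_\op$ times the nuclear norm of $M_\ell$, and the latter is at most $\sqrt m\|M_\ell\|_F$ by the rank bound.

\medskip\noindent\textbf{Step 3: Binomial averages approximate the activation.}
Since $|w_j^\top x|=\sqrt{s_j}$, we use the Bernstein polynomials $b_\ell(s)=\E_s[\sqrt{S_\ell/\ell}]$ of the square root. If $Y\ge0$ has mean $y$ and variance at most $y/\ell$, then
\begin{align}
\label{eqn:sqrt}
|\E\sqrt Y-\sqrt y|\le\ell^{-1/2}.
\end{align}
This is trivial for $y=0$, and otherwise follows from $|\sqrt Y-\sqrt y|\le|Y-y|/\sqrt y$. In particular, $|b_\ell(s)-\sqrt s|\le\ell^{-1/2}$. Next, for $\ell<\ell'$, we have $b_{\ell'}(s)-b_\ell(s)=\E_s[\psi(S_{\ell'})]$, where
\[
\psi(u)=\sqrt{u/\ell'}-\E\big[\sqrt{S_\ell/\ell}\;\big|\;S_{\ell'}=u\big].
\]
The conditional law of $S_\ell$ is hypergeometric, so $\psi$ does not depend on $s$. Under this law, $S_\ell/\ell$ has mean $y=u/\ell'$ and variance at most $y/\ell$. Thus $\max|\psi|\le\ell^{-1/2}$ by (\ref{eqn:sqrt}), and (\ref{eqn:binomial}) gives
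\begin{align}
\label{eqn:increment}
\Big|\sum_{j=1}^ma_j\big(b_{\ell'}(s_j)-b_\ell(s_j)\big)\Big|\le\sqrt{m/\ell}\,\|M_{\ell'}\|_F.
\end{align}

\noindent\textbf{Step 4: Summing over scales.}
For an integer $R\ge0$, write
\[
\sqrt s=b_1(s)+\sum_{i=1}^R\big(b_{\ell_i}(s)-b_{\ell_{i-1}}(s)\big)+\big(\sqrt s-b_{\ell_R}(s)\big).
\]
Evaluate at $s_j$, multiply by $a_j$, and sum over $j$. The first term contributes at most $17\sqrt m\,\eta$ in absolute value, by (\ref{eqn:moments}) and (\ref{eqn:binomial}). The $i$th increment contributes at most $25\cdot2^{i/4}\sqrt m\,\eta$, by (\ref{eqn:moments}) and (\ref{eqn:increment}). The last term contributes at most $2^{-R/2}W$. Since $25/(1-2^{-1/4})<158$ and $2f(x)=v^\top x+\sum_ja_j\sqrt{s_j}$, we get
\[
|f(x)|\le80\cdot2^{R/4}\sqrt m\,\eta+\tfrac12\,2^{-R/2}W.
\]
If $\eta=0$, let $R\to\infty$. If $\sqrt m\,\eta\ge W$, the lemma follows from $|f(x)|\le W$. Otherwise, choose $R$ with $2^R\le(W/(\sqrt m\,\eta))^{4/3}<2^{R+1}$. Then $|f(x)|\le(80+2^{-1/2})(mW\eta^2)^{1/3}$. \qed

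\section{ReLU Neural Bandits}

Suppose that in each of $T$ rounds, a learner picks $x_t$ in the unit ball and observes $f^*(x_t)+\xi_t$, where $f^*\in\F_{k,W}$. Its regret is $R(T)=\E\sum_t(\max_xf^*(x)-f^*(x_t))$. Xu et al.~\cite{xbgb} obtain regret $\tilde O(kd\sqrt T)$, plus a gap-dependent term, for separated unit neurons with unit weights. Theorem~\ref{thm:relu} gives a slower rate in $T$ that holds uniformly over the whole class.
\begin{corollary}
Explore-then-commit achieves $R(T)=\tilde O\big((\sigma kdW)^{1/2}T^{3/4}+kdW\sqrt T\big)$.
\end{corollary}
\begin{proof}
Let $\epsilon=(\sigma kdW)^{1/2}T^{-1/4}+kdWT^{-1/2}$ and $\delta=1/(8T)$. If $\epsilon>W$, then $R(T)\le2\epsilon T$ trivially. Otherwise, take the smallest $n$ allowed by Theorem~\ref{thm:relu}, draw the first $\min\{n,T\}$ actions from $p$, and then play a maximizer of the ERM. This gives $R(T)\le2Wn+2\epsilon T+2WT\delta$, and $Wn=\tilde O((kdW)^2(\sigma^2\epsilon^{-3}+\epsilon^{-1}))=\tilde O(\epsilon T)$.
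\end{proof}

\section{Conclusion}

We have determined the sample complexity of function identification for over-parameterized QNNs and for bias-free ReLU networks. ERM is suboptimal for the first class and optimal for the second. Our minimax lower bounds use Gaussian noise and small $\epsilon$, so the rates at coarse accuracy remain open. Our ReLU results are statistical, and we do not give an efficient algorithm for signed networks.

\appendix

\section{Additional Related Work}
\label{sec:related}

\textbf{Moment methods.}
The expansion of the Gaussian loss into moment tensors, used in Step~1 of Section~\ref{sec:keyproof}, appears in~\cite{glm}. Zheng~\cite{zheng} works with the same matrices $M_\ell$ for positive networks, and also uses their rank to pass from the Frobenius norm to the nuclear norm. Our use of the rank was suggested by Vyb\'iral's variant of the Schur product theorem~\cite{vybiral}. The matrices $P_z$ describe the usual quantum measurement of $\ell$ copies of a state.

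\medskip\noindent\textbf{Novelty.}
To our knowledge, Theorem~\ref{thm:ermlower}, Lemma~\ref{lem:key}, and the matching rates of Theorems~\ref{thm:relu} and~\ref{thm:relulower} are new. We have not seen the characterization (\ref{eqn:qnnrate}) under Assumption~\ref{as:design} alone, but its proof uses standard tools: (\ref{eqn:pls}) adapts the approach of~\cite{guta}, and Theorem~\ref{thm:qnnlower} uses textbook testing bounds~\cite{tsybakov}. Lemma~\ref{lem:noise} follows Dudley's packing argument for VC classes. The mixture argument for Theorem~\ref{thm:relulower}, including the source of the factor $k^2$, is modeled on lower bounds for linear functionals of sparse vectors~\cite{cct}.

\section{Proofs for Section~\ref{sec:qnn}}

\subsection{Proof of Lemma~\ref{lem:design}}
\label{sec:designproof}

The matrix Chernoff inequality~\cite[Theorem~1.1]{tropp} implies the following. If $X_i$ are independent positive semidefinite $D\times D$ matrices with $\|X_i\|_\op\le1$, and $\mu=\lambda_{\min}(\sum_i\E X_i)$, then $\PP[\lambda_{\min}(\sum_iX_i)\le\mu/2]\le De^{-\mu/8}$. Apply it to the operators $X_i:\Delta\mapsto\langle x_ix_i^\top,\Delta\rangle x_ix_i^\top$ on symmetric matrices. Here $\|X_i\|_\op=\|x_i\|_2^4\le1$, $D\le d^2$, and $\mu\ge\alpha n$. \qed

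\subsection{Proof of Lemma~\ref{lem:noise}}
\label{sec:noiseproof}

We use Warren's theorem in the form of~\cite[Corollary~2.1]{gj}: $N\ge s$ polynomials of degree at most two in $s$ variables realize at most $(16eN/s)^s$ sign vectors in $\{-1,0,1\}^N$.

Let $V=\{v(\theta)/\|v(\theta)\|_2:v(\theta)\ne0\}$, and take $M\ge2$ points of $V$ with pairwise distances at least $t\in(0,2]$. A uniformly random hyperplane through the origin separates a given pair with probability at least $t/\pi$. With $N=s+\lfloor2\pi t^{-1}\log M\rfloor$ independent hyperplanes, the pair remains unseparated with probability at most $M^{-2}$. Hence some normals $g_1,\dots,g_N$ separate all pairs, and the polynomials $\langle g_i,v(\theta)\rangle$ realize at least $M$ sign vectors. For $z=s^{-1}\log M$, this gives
\[
e^z\le16e(1+2\pi z/t)\le(C/t)e^{z/2},
\qquad\text{so}\qquad\log M\le2s\log(C/t).
\]
The process $u\mapsto\langle\xi,u\rangle$ has $\sigma\|u-u'\|_2$-subgaussian increments. Dudley's inequality in its tail form~\cite[Theorem~8.1.6]{vershynin}, applied to $V\cup\{0\}$, therefore gives
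\[
\sup_{u\in V}\langle\xi,u\rangle\le C\sigma\Big(\int_0^2\sqrt{s\log(C/t)}\,dt+\sqrt{\log(4/\delta)}\Big)
\]
with probability at least $1-\delta/2$. The integral is at most $C\sqrt s$. \qed

\subsection{Proof of Theorem~\ref{thm:qnnlower}}
\label{sec:qnnlowerproof}

Let $p$ put mass $\alpha$ on each of the $d^2$ points $e_i$ and $(e_i\pm e_j)/\sqrt2$ with $i<j$, and the remaining mass on $0$. Then
\[
Q(\Delta)=\alpha\|\Delta\|_F^2+\frac\alpha2\sum_{i<j}(\Delta_{ii}+\Delta_{jj})^2,
\]
so Assumption~\ref{as:design} holds, with equality when $\Delta$ has zero diagonal. It suffices to bound $n$ below by each of the two terms separately.

First, by Hoeffding's inequality and greedy selection, there is a set $U\subseteq\{\pm d^{-1/2}\}^d$ with $|U|\ge\max\{2,e^{d/8}/2\}$ and $|u^\top u'|\le1/2$ for distinct elements. The matrices $3\epsilon uu^\top$ for $u\in U$ are feasible, share a diagonal, and are at operator distance $3\epsilon\sqrt{1-(u^\top u')^2}>2\epsilon$. The estimator therefore recovers $u$ with probability at least $1-\delta$. The KL divergence between any two of the data distributions is at most $D=9n\alpha\epsilon^2/\sigma^2$. Fano's inequality gives $D\ge\frac78\log|U|-\log2$, and the Bretagnolle--Huber inequality gives $2\delta\ge e^{-D}/2$; see~\cite[Chapter~2]{tsybakov}. Together they imply $D\ge c(d+\log(1/\delta))$.

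Second, let $m=\lfloor d/2\rfloor$ and $\phi^*=3\epsilon\sum_{l=1}^mv_lv_l^\top$, where $v_l=(e_{2l-1}+s_le_{2l})/\sqrt2$ and the signs $s_l$ are independent and uniform. These matrices are feasible and $3\epsilon$ apart. The sign $s_l$ affects the label only at the two inputs $(e_{2l-1}\pm e_{2l})/\sqrt2$. Let $Y$ count the indices $l$ for which neither input is sampled. Given $Y>0$, the estimator fails with probability at least $1/2$, so $\PP[Y>0]\le2\delta$. We have $\mu:=\E Y=m(1-2\alpha)^n\ge me^{-4\alpha n}$, and $\E Y^2\le\mu+\mu^2$ because $1-4\alpha\le(1-2\alpha)^2$. By Cauchy--Schwarz, $\PP[Y>0]\ge\mu/(1+\mu)$. Hence $\mu\le3\delta$, and $4\alpha n\ge\log(m/(3\delta))\ge c\log(d/\delta)$. \qed

\subsection{Proof of Theorem~\ref{thm:ermlower}}
\label{sec:ermlowerproof}

Let $m=d-1$, $\kappa=\min\{k,d\}-1$, and $\tau=\sqrt\kappa/m$, so that $1/m\le\tau\le1/\sqrt m$. Let $\phi^*=(B/2)e_1e_1^\top$. Under $p$, set $x=e_1$ with probability $m^{-2}$. Otherwise, set $x=(s\sqrt\tau,u)/\sqrt2$, where $s$ is a uniform sign and $u$ is independent and uniform on $S^{m-1}$. For a symmetric matrix $\Delta$, write
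\[
\Delta=\begin{bmatrix}a&b^\top\\b&A\end{bmatrix},
\qquad A^\circ=A-\frac{\tr A}mI,
\qquad t=\tau a+\frac{\tr A}m.
\]
In the second case, $2x^\top\Delta x=t+2s\sqrt\tau\,b^\top u+u^\top A^\circ u$. These three terms are orthogonal in $L_2$, and $\E[(u^\top A^\circ u)^2]=2\|A^\circ\|_F^2/(m(m+2))$. With $\mu=(1-m^{-2})/4$, we obtain $Q(\Delta)=\|z\|_2^2+\beta^2\|A^\circ\|_F^2$, where
\[
z=\Big(\frac am,\ \sqrt\mu\,t,\ 2\sqrt{\frac{\mu\tau}m}\,b\Big)\in\R^{m+2}
\qquad\text{and}\qquad
\beta^2=\frac{2\mu}{m(m+2)}.
\]
Assumption~\ref{as:design} holds with $\alpha=c_0/d^2$, because
\[
\|\Delta\|_F^2=a^2+2\|b\|_2^2+\|A^\circ\|_F^2+m(t-\tau a)^2\le3a^2+2mt^2+2\|b\|_2^2+\|A^\circ\|_F^2\le Cm^2Q(\Delta).
\]

Now parameterize $\theta\theta^\top=\phi^*+\sigma\Delta/\sqrt n$. The excess empirical loss, multiplied by $n/\sigma^2$, is
\[
F(\Delta)=\hat Q(\Delta)-\frac2{\sigma\sqrt n}\sum_{i=1}^n\xi_ix_i^\top\Delta x_i
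=\hat Q(\Delta)-2\langle g,z\rangle-2\beta\langle G,A\rangle,
\]
where the last equality defines $g\in\R^{m+2}$ and a traceless symmetric matrix $G$. The coordinates $(z,\beta A^\circ)$ are orthonormal for $Q$, so by the central limit theorem, $(g,G)$ converges in law to a standard Gaussian on this space as $n\to\infty$. The limit of $G$ is the traceless part of $(\Gamma+\Gamma^\top)/2$, where $\Gamma$ has i.i.d.\ standard normal entries and $\E\|\Gamma\|_\op\le2\sqrt m$. Also, $\hat Q\to Q$ almost surely. Thus, for large $n$, with probability at least $3/4$,
\[
Q/2\le\hat Q\le2Q,\qquad\|g\|_2\le C\sqrt m,\qquad\|G\|_\op\le C\sqrt m,\qquad\|G\|_F\ge cm.
\]
We work on this event.

First, we construct a feasible point with small loss. Since $G$ is traceless, its positive eigenvalues sum to half its nuclear norm, which is at least $\|G\|_F^2/(2\|G\|_\op)\ge cm^{3/2}$. Let $P$ project onto the eigenvectors of its $\kappa$ largest positive eigenvalues, or all of them if there are fewer. Then $\langle G,P\rangle\ge c\kappa\sqrt m$. Define $\Delta_0$ by $A=\lambda P/\beta$, $b=0$, and $a=-\tr A/\sqrt\kappa$. It has $t=0$ and $Q(\Delta_0)\le C\lambda^2\kappa$. Taking $\lambda$ to be a small constant multiple of $\sqrt m$ gives
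\begin{align}
\label{eqn:testpoint}
F(\Delta_0)\le3Q(\Delta_0)+\|g\|_2^2-2\lambda\langle G,P\rangle\le Cm-c\kappa m.
\end{align}
The entries of $\Delta_0$ are bounded independently of $n$. So for large $n$, the matrix $\phi^*+\sigma\Delta_0/\sqrt n$ is positive semidefinite, with rank at most $\kappa+1\le k$ and trace at most $B$.

Next, consider any feasible $\Delta$. Its block $A$ is positive semidefinite, so
\[
\beta\langle G,A\rangle\le\frac{C\tr A}{\sqrt m}=\frac{C(mt-\sqrt\kappa\,a)}{\sqrt m}\le C\sqrt m\,\|z\|_2+C\sqrt{\kappa/m}\,|a|.
\]
Consequently,
\[
F(\Delta)\ge\tfrac12\|z\|_2^2-C\sqrt m\,\|z\|_2-C\sqrt{\kappa/m}\,|a|\ge-Cm-C\sqrt{\kappa/m}\,|a|.
\]
An ERM has $F(\Delta)\le F(\Delta_0)$. If $k_0$ is large enough, comparison with (\ref{eqn:testpoint}) gives $a^2\ge c\kappa m^3$. Its squared error at the input $e_1$ is $\sigma^2a^2/n$, which proves the theorem. \qed

\section{Proofs for Section~\ref{sec:relu}}

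\subsection{Proof of Theorem~\ref{thm:relu}}
\label{sec:reluproof}

Fix $f\in\F_{k,W}$, and let $g=f-f^*$, $b=\|g\|_\infty$, and $\nu=\E_{p(x)}[g(x)^2]$. Suppose that $b\ge\epsilon/2$. Since $g\in\F_{2k,2W}$, Lemma~\ref{lem:key} gives, with $c_1=1/(4\cdot81^3)$,
\[
\nu\ge\frac{c_1b^3}{kdW}\ge\gamma:=\frac{c_1\epsilon^3}{8kdW}.
\]
Let $D(f)=\hat L(f)-\hat L(f^*)=n^{-1}\sum_i(g(x_i)^2-2\xi_ig(x_i))$ and $\lambda=1/(4(\sigma^2+b^2))$. Averaging first over the noise, and then using $e^{-u}\le1-u/2$ on $[0,1]$, we have
\[
\E\big[e^{-\lambda(g(x)^2-2\xi g(x))}\big]\le\E\big[e^{-\lambda g(x)^2/2}\big]\le e^{-\lambda\nu/4}.
\]
By Markov's inequality, and since $b^3/(\sigma^2+b^2)$ increases with $b$,
\begin{align}
\label{eqn:tail}
\PP[D(f)\le\gamma/8]\le e^{-n\lambda\nu/8}\le\exp\left(-\frac{cn\epsilon^3}{kdW(\sigma^2+\epsilon^2)}\right).
\end{align}

Let $\rho=\gamma/(32(W+\sigma))\le\epsilon/2$. Two networks in $\F_{k,W}$ differ uniformly by at most $\|a-a'\|_1+W\max_j\|w_j-w_j'\|_2$. Thus, the class contains a $\rho$-net for $\|\cdot\|_\infty$ of size at most $(1+4W/\rho)^{k(d+1)}$, whose logarithm is at most $Ckd\log(2kd(W+\sigma)/\epsilon)$. By (\ref{eqn:tail}) and the bound on $n$, with probability at least $1-\delta/2$, every net point $f'$ with $\|f'-f^*\|_\infty\ge\epsilon/2$ has $D(f')>\gamma/8$.

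Also, $n^{-1}\sum_i|\xi_i|\le2\sigma$ with probability at least $1-e^{-n}\ge1-\delta/2$. This is trivial for $\sigma=0$, and otherwise follows from $\E[e^{2|\xi|/\sigma}]\le2e^2$. On both events, take any $f$ with $\|f-f^*\|_\infty>\epsilon$, and a net point $f'$ within $\rho$ of it. Then
\[
D(f)\ge D(f')-4\rho(W+\sigma)>0,
\]
so $\hat L(f)>\hat L(f^*)$. \qed

\subsection{Proof of Theorem~\ref{thm:relulower}}
\label{sec:relulowerproof}

We hide $s=\lfloor k/3\rfloor$ thin ridges in random directions, all passing through $e_1$. Let $h=15\epsilon/W$. For a unit vector $u\perp e_1$, define
\[
H_u(x)=(u^\top x+hx_1)_++(u^\top x-hx_1)_+-2(u^\top x)_+=(h|x_1|-|u^\top x|)_+.
\]
Then $H_u\in\F_{3,5}$, and $0\le H_u\le h=H_u(e_1)$ on the unit ball. Let $g\sim N(0,I)$ and $\rho=u^\top u'\in(-1,1)$. Given $g_1$, the density of $u^\top g$ is at most $(2\pi)^{-1/2}$, and that of $(u^\top g,u'^\top g)$ is at most $(2\pi\sqrt{1-\rho^2})^{-1}$. Since $\int(t-|y|)_+^2\,dy=2t^3/3$ and $\int(t-|y|)_+\,dy=t^2$ for $t\ge0$, we obtain
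\begin{align}
\label{eqn:hats}
\E[H_u(g)^2]\le h^3
\qquad\text{and}\qquad
\E[H_u(g)H_{u'}(g)]\le\frac{h^4}{\sqrt{1-\rho^2}}.
\end{align}

Take a maximal $2\sqrt h$-separated subset of the ball of radius $1/2$ in $\R^{d-2}$. By a volume comparison, its size is $N\ge(4\sqrt h)^{-(d-2)}\ge h^{-d/12}$, using $h\le4^{-4}$ and $d\ge3$. Map each of its points $z$ to $u=(0,\sqrt{1-\|z\|_2^2},z)$. Distinct images have $\rho\ge0$, and hence $1-\rho^2\ge\|u-u'\|_2^2/2\ge h$. Form $s$ disjoint groups of $\lfloor N/s\rfloor\ge N/(2s)$ of these vectors, and draw $U=(u_1,\dots,u_s)$ by choosing one uniformly from each group. With $a=W/(5s)$, let
\[
f_U=a\sum_{j=1}^sH_{u_j}\in\F_{k,W}.
\]
Then $0\le f_U\le3\epsilon=f_U(e_1)$ on the unit ball. If $U'$ shares $J$ vectors with $U$, then by (\ref{eqn:hats}) and homogeneity,
\begin{align}
\label{eqn:overlap}
\E_{p(x)}[f_U(x)f_{U'}(x)]\le\frac{a^2h^3}d\big(J+s^2\sqrt h\big).
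\end{align}

Let $P_0$ be the law of the data when $f^*=0$, and let $P_1$ be its law when $f^*=f_U$, averaged over $U$. Set $\Lambda=2na^2h^3/(d\sigma^2)$. For independent $U,U'$, a direct Gaussian computation gives
\[
1+\chi^2(P_1\|P_0)=\E_{U,U'}\Big[\big(\E_{p(x)}[e^{f_U(x)f_{U'}(x)/\sigma^2}]\big)^n\Big]\le e^{\Lambda s^2\sqrt h}\,\E[e^{\Lambda J}],
\]
where we used $3\epsilon\le\sigma$, the bound $e^y\le1+2y$ on $[0,1]$, and (\ref{eqn:overlap}). Suppose that $\Lambda\le(d/24)\log(1/h)$. Then $e^\Lambda\le\sqrt N$. Since $J$ is a sum of $s$ independent indicators with means at most $2s/N$,
\[
\E[e^{\Lambda J}]\le(1+2s/\sqrt N)^s\le e^{2s^2h^{1/8}}.
\]
Because $h\le15c(kd)^{-16}$, both $\Lambda s^2\sqrt h$ and $2s^2h^{1/8}$ are at most $1/4$ when $c$ is small enough. Thus $\chi^2(P_1\|P_0)\le1$, and the total variation distance is at most $1/2$. But the event $\{|\hat f(e_1)|\le\epsilon\}$ has probability at least $7/8$ under $P_0$ and at most $1/8$ under $P_1$, a contradiction. Therefore,
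\[
n>\frac{\sigma^2d^2\log(1/h)}{48a^2h^3}\ge\frac{c\sigma^2Wk^2d^2}{\epsilon^3}\log\frac W\epsilon,
\]
which proves the theorem.

Finally, taking $U'=U$ in (\ref{eqn:overlap}) shows that $\eta^2=\E[f_U(g)^2]\le2W^2h^3/(25s)$, while $\|f_U\|_\infty=Wh/5$. So $\|f_U\|_\infty^3\ge sW\eta^2/10$, and Lemma~\ref{lem:key} is sharp up to its constant. \qed

\end{document}
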